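# DIVERGENCE OF CURVILINEAR SEARCH ALGORITHMS ON POLYNOMIALS

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask whether the two curvilinear algorithms studied by Amaya converge to a single point when the objective is a polynomial with a compact level set. For the gradient path with Auslender's negative curvature term the answer is no, even at a Morse–Bott manifold of global minima. For all Armijo parameters there is a polynomial in five variables on which the iterates rotate forever, for an open set of starting points and all trial steps. For the Moré–Sorensen curve, with the steepest descent direction and square-root scaling of the eigenvector, the iterates converge if an adherent second order point has Łojasiewicz exponent less than 2/3. With a constant trial step they can diverge at exponent 2/3, again from an open set.

AMS Classifications: 65K05, 90C30, 90C26.

Key Words: curvilinear algorithms, negative curvature, convergence of iterates, Łojasiewicz inequality.

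## 1.- Introduction

Convergence theorems for descent methods usually describe the adherent points of the iterates. This is the sense in which Amaya [3] treats convergence to second order points, both for the gradient path ([8], [14]) as modified by Auslender [6] and for the curve of Moré and Sorensen [13]. One would expect the whole sequence to converge when the function is analytic, and all the more when it is a polynomial.

The Łojasiewicz inequality [11] gives this conclusion for gradient-related methods ([1], [5]) and for cubic regularization [16]. Convergence of the iterates was recently obtained also for a line search using directions of nonpositive curvature [15]. The known spirals around sets of minima, such as those of [1] and [7], use functions that are not analytic. The polynomial examples of Dai [9] and Mascarenhas [12] concern other methods, whose iterates cycle near nonstationary points.

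We show that negative curvature can destroy convergence on polynomials, even while the values tend to the global minimum. The failure occurs on open sets of starting points and does not depend on how ties are broken. We also find the least Łojasiewicz exponent at which it occurs. This is 1/2 for Auslender's trajectory (Theorem 4.1). It is 2/3 for the Moré–Sorensen curve with the steepest descent direction and square-root scaling (Theorems 3.1 and 5.1).

## 2.- The algorithm.

Let $f:R^n\to R$ be analytic, with gradient $g$ and hessian $H$, and let $\{f\le f(x_0)\}$ be compact. Let $M$ be the set where $g=0$ and $H$ is positive semidefinite. The algorithm of [3] stops on $M$. Otherwise it takes a trajectory $d(t)$ with $d(0)=x_k$ and sets $x_{k+1}=d(t_k)$. The function $\varphi(t)=f(d(t))$ must satisfy $\varphi'(0)\le0$, with $\varphi''(0)<0$ in case of equality.

Fix $\delta,\beta\in\,]0,1[$. We call $t>0$ *acceptable* if

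$$\Phi(t):=\varphi(t)-\varphi(0)-\delta t\varphi'(0)-\delta\frac{t^2}{2}\min\{0,\varphi''(0)\}\le0. \tag{2.1}$$

The search begins at a trial step $\alpha_k>0$. If this is not acceptable, it is multiplied by $\beta$ until it is. Otherwise it is divided by $\beta$ for as long as it stays acceptable. The search is finite [3, Lemma 3.1], and in both cases

$$t_k\text{ is acceptable and }t_k/\beta\text{ is not.} \tag{2.2}$$

Let $u_i$ be orthonormal eigenvectors of $H_k$, with eigenvalues $\lambda_i$. Auslender's trajectory [3, (4.1)] can be written

$$d(t)=x_k-\int_0^t e^{-sH_k}\Big(g_k+\sum_{\lambda_i<0}\sigma_iu_i\Big)ds, \tag{2.3}$$

where $\sigma_i=\pm1$ and $\sigma_i\langle u_i,g_k\rangle\ge0$. The Moré–Sorensen curve is

$$d(t)=x_k+t^2s_k+tr_k,\qquad \langle g_k,r_k\rangle\le0,\quad\langle H_kr_k,r_k\rangle\le0. \tag{2.4}$$

Put $\lambda_k^-=\max\{0,-\lambda_{\min}(H_k)\}$. We shall mainly consider

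$$s_k=-g_k,\qquad r_k=(\lambda_k^-)^\gamma u, \tag{2.5}$$

where $u$ is a unit eigenvector for $\lambda_{\min}(H_k)$ with $\langle g_k,u\rangle\le0$. Square-root scaling is the case $\gamma=1/2$.

## 3.- Convergence of the whole sequence.

Near a stationary point $\bar x$ there is an inequality

$$|f(x)-f(\bar x)|^\theta\le C\|g(x)\| \tag{3.1}$$

with $1/2\le\theta<1$ [11]. The infimum of such $\theta$ is the *exponent* of $\bar x$. We call $\bar x$ a *Morse–Bott minimum* if locally $f=f(\bar x)+\frac12\|F\|^2$ for an analytic submersion $F$. The exponent is then 1/2.

The next two lemmas are standard; compare [10] and [1], respectively.

**Lemma 3.1.** *A point of $M$ with exponent less than 2/3 is a Morse–Bott minimum.*

**Proof:** By the splitting lemma, $f=f(\bar x)+\frac12\|y\|^2+P(z)$ in local analytic coordinates, where $P$ is zero or vanishes to some order $m\ge3$. In the latter case, on a generic line of the space $y=0$, we have $|P|\asymp\|z\|^m$ and $\|g\|=O(\|z\|^{m-1})$. This forces $\theta\ge1-1/m\ge2/3$. ■

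**Lemma 3.2.** *Let (3.1) hold at an adherent point $\bar x$. Suppose that, for some $c,p>0$ with $p\theta<1$ and all $x_k$ near $\bar x$,*

$$f(x_k)-f(x_{k+1})\ge c\|g_k\|^p\|x_{k+1}-x_k\|. \tag{3.2}$$

*Then $x_k\to\bar x$.*

**Proof:** We may assume that the algorithm does not stop, so $\pi_k=f(x_k)-f(\bar x)$ decreases strictly to zero. For $x_k$ in a ball about $\bar x$,

$$\|x_{k+1}-x_k\|\le C(\pi_k-\pi_{k+1})\pi_k^{-p\theta}\le C'(\pi_k^{1-p\theta}-\pi_{k+1}^{1-p\theta}).$$

Summing from an iterate close enough to $\bar x$ shows that the sequence stays in the ball and has finite length. ■

**Theorem 3.1.** *Suppose that $\{x_k\}$ has an adherent point $\bar x\in M$ with exponent less than 2/3. Then $x_k\to\bar x$ in each of the following cases:*

*(a) the trajectory is (2.3) without the sum, and the algorithm stops at stationary points;*

*(b) the trajectory is (2.4), with $\langle g_k,s_k\rangle\le-c\|g_k\|^2$, $\|s_k\|\le C\|g_k\|$ and $\|r_k\|^2\le C\lambda_k^-$ for constants $c,C>0$.*

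*Case (b) includes (2.5) with $\gamma=1/2$.*

**Proof:** Take $F$ from Lemma 3.1. Near $\bar x$ we have $\|F\|\asymp\|g\|$, and $\theta=1/2$.

(a) From (2.1), $\delta t_k\|g_k\|^2\le f(x_k)-f(\bar x)$. Hence $t_k$ is bounded and $\|x_{k+1}-x_k\|=O(t_k\|g_k\|)$. This gives (3.2) with $p=1$.

(b) Since $H=F'^TF'+O(\|g\|)$, we have $\|r_k\|^2=O(\|g_k\|)$. Then $\langle H_kr_k,r_k\rangle\le0$ gives $\|F'r_k\|=O(\|g_k\|)$. Thus $F(d(t))$ and its first three derivatives are $O(\|g_k\|)$ on $[0,1]$, and $\varphi'''=O(\|g_k\|^2)$ there.

As $\varphi'(0)\le0$ and $\varphi''(0)\le-2c\|g_k\|^2$, every $t$ below a fixed positive number is acceptable. By (2.2), $t_k$ is bounded away from zero. The step therefore has length $O(t_k^2\|g_k\|^{1/2})$, while $f$ decreases by at least $\delta ct_k^2\|g_k\|^2$. This gives (3.2) with $p=3/2$. ■

## 4.- The gradient path algorithm.

Part (a) of Theorem 3.1 becomes false when Auslender's term is restored.

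**Theorem 4.1.** *For all $\delta,\beta\in\,]0,1[$ there are a coercive polynomial $f\ge0$ of degree 8 on $R^5$, all of whose zeros are Morse–Bott minima, and a nonempty open set of starting points with the following property. For every choice of the $\alpha_k$ and of the eigenvectors, the algorithm with trajectory (2.3) gives $f(x_k)\to0$, but $\{x_k\}$ does not converge.*

Write $x=(\xi,y)\in R^3\times R^2$. Given $K\ge2$ and $\varepsilon>0$, put $R=\varepsilon^{-2}$, $\zeta=\xi/R$, and

$$h(\xi)=\frac R2(\zeta_1^2+\zeta_2^2-1-\zeta_3^2+\zeta_3^4),\qquad B(\xi)=-\begin{bmatrix}\zeta_1&\zeta_2\\ \zeta_2&-\zeta_1\end{bmatrix}-\frac{K-1}{2}\zeta_3^2I,$$

$$A=I+\varepsilon B+\varepsilon^2B^2,\qquad f(\xi,y)=\tfrac12h(\xi)^2+\tfrac12\langle A(\xi)y,y\rangle. \tag{4.1}$$

Here $A\ge\frac34I$, the function $h$ is coercive, and $\nabla h\ne0$ on $\{h=0\}$. So $f$ is coercive and its zeros are Morse–Bott minima.

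The surface $\{h=0\}$ is saddle-shaped near its waist $\zeta_3=0$, which will supply negative curvature at every iteration. The gradient term turns $y$ towards the first eigenvector of $A(\xi)$. Auslender's term moves $\xi$ so that this eigenvector turns away from $y$. We shall prove that the pursuit never ends. A drift along a manifold of minima governed by the hessian also appears, for other algorithms, in [4].

Introduce polar coordinates $\zeta_1+i\zeta_2=ae^{i\omega}$ and $y_1+iy_2=\rho e^{i\psi}$, with the angles continued along the iteration. Put

$$X=\frac{\omega-2\psi}{\varepsilon},\qquad Y=\frac{\zeta_3}{\varepsilon},\qquad N=(X,-KY),\qquad\eta=|h|+\rho^2.$$

We work in the region

$$\Omega=\{\,|X|\le2,\ \ |Y|\le2,\ \ 0<\rho\le\rho_0,\ \ |h|\le2e^{2/\delta}\rho\,\}.$$

A point of $\Omega$ is *settled* if $|h|\le\rho^{7/6}$.

In this section $c,C$ denote positive constants depending only on $\delta,\beta$. Constants in $O(\cdot)$ may also depend on $K,\varepsilon$. We write $o(1)$ for a quantity that is uniformly as small as we please when $\varepsilon$ is small in terms of $\delta,\beta,K$, and then $\rho_0$ is small in terms of all four. For instance, $O(\rho^s)=o(1)$ for each $s>0$. In $\Omega$ we have

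$$a=1+o(1),\quad\|\nabla h\|=1+o(1),\quad A=I+o(1),\quad Rh''=\mathrm{diag}(1,1,-1)+o(1).$$

Let $e_1,e_2$ be the unit tangents to the parallel and the meridian of the level surface of $h$ through $\xi$, directed towards increasing $\omega$ and $\zeta_3$. Let $v$ be the $\xi$-component of $-\sum_{\lambda_i<0}\sigma_iu_i$, and put $w=(\langle v,e_1\rangle,\langle v,e_2\rangle)$.

**Lemma 4.1.** *Every point of $\Omega$ is of one of three types:*

*1) $H$ has one negative eigenvalue, $h<0$, and $w=(\pm1,0)+o(1)$;*

*2) $H$ has one negative eigenvalue, $h\ge-O(\rho^2)$, and $w=(0,\pm1)+o(1)$;*

*3) $H$ has two negative eigenvalues, $h=O(\rho^2)$, and $\|w\|=\sqrt2+o(1)$.*

*At a settled point, $\langle N,w\rangle+o(1)$ is at least $|X|$, $K|Y|$ or $\|N\|$, respectively.*

**Proof:** Since $H=\mathrm{diag}(\nabla h\nabla h^T,A)+O(\rho)$, three eigenvalues exceed 1/2 and two are $O(\rho)$. Let $\lambda$ be one of the latter, with unit eigenvector $u=(u',u'')$. The two block rows of $Hu=\lambda u$ give

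$$u''=-(A-\lambda I)^{-1}(\partial_{u'}A)y,$$

$$\langle\nabla h,u'\rangle\nabla h+hh''u'+Wu'=\lambda u'+O(\rho^2|\lambda|),$$

where $W=O(\rho^2)$ is the symmetric matrix defined by

$$\langle Wz,z\rangle=\tfrac12\langle(\partial_z^2A)y,y\rangle-\langle A^{-1}(\partial_zA)y,(\partial_zA)y\rangle.$$

Projection on $\nabla h$ shows that $u'$ is tangent up to $O(\rho)$. Projecting on the tangent plane, and then again on $\nabla h$, we get

$$\lambda=O(\eta),\qquad\langle\nabla h,u'\rangle=O(\eta),\qquad u''=-A^{-1}(\partial_{u'}A)y+O(\rho\eta). \tag{4.2}$$

Put $b=(K-1)\varepsilon\rho^2/(2R)$. From (4.1), $RW=-b\,\mathrm{diag}(0,0,1)+o(b)$. The coordinates $\bar u$ of $u'$ along $e_1,e_2$ therefore satisfy

$$\mathrm{diag}(h,-h-b)\,\bar u=R\lambda\bar u+o(|h|+b).$$

The two vectors $\bar u$ are orthonormal up to $o(1)$. Hence the two numbers $R\lambda$ equal $h$ and $-h-b$ up to $o(|h|+b)$. Now

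$$\min\{h,-h-b\}\le-(|h|+b)/3,$$

so at least one eigenvalue is negative. If both are, then $|h|\le2b$, and we have type 3. If only one is, the diagonal entries differ by at least $(|h|+b)/4$. Its vector $\bar u$ is then within $o(1)$ of the axis of the smaller entry, and we have type 1 or 2.

Next, (4.2) gives

$$\langle g,u\rangle=h\langle\nabla h,u'\rangle+\tfrac12\langle(\partial_{u'}A)y,y\rangle+\langle Ay,u''\rangle=-\tfrac12\langle(\partial_{u'}A)y,y\rangle+O(h^2+\rho^3).$$

We have $\langle By,y\rangle=-\rho^2\big(a\cos(\omega-2\psi)+(K-1)\zeta_3^2/2\big)$, and $da/d\zeta_3=\zeta_3(1+o(1))$ along a meridian. The derivatives of $B^2$ along $e_1,e_2$ are $o(1/R)$. Consequently

$$\langle g,u\rangle=-\frac{\varepsilon^2\rho^2}{2R}\big(\langle N,\bar u\rangle+o(1)\big)+O(h^2). \tag{4.3}$$

At a settled point the last term is absorbed by the $o(1)$. The sign rule then gives $\langle N,-\sigma_i\bar u_i\rangle\ge|\langle N,\bar u_i\rangle|-o(1)$. Summing over the negative eigenvalues proves the last assertion. ■

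A step has the type of its starting point, and a superscript $+$ denotes the value after the step.

**Lemma 4.2.** *From a point of $\Omega$, the stepsize satisfies $t\le1/\delta$, and*

$$\rho^+=\rho e^{-t(1+o(1))},\qquad\psi^+=\psi+\varepsilon^2t(X+o(1)), \tag{4.4}$$

$$(X,Y)^+=(X,Y)+\varepsilon t\big(w-(2X,0)+o(1)\big). \tag{4.5}$$

**Proof:** Put $\Gamma=-\varphi'(0)=\|g\|^2+\sum_{\lambda_i<0}|\langle g,u_i\rangle|$. Since $g=(h\nabla h+O(\rho^2),Ay)$, formula (4.3) gives

$$\max\{f,\rho^2/2\}\le\Gamma\le2\rho^2+O(h^2). \tag{4.6}$$

As $f\ge0$, an acceptable $t$ satisfies $\delta t\Gamma\le f(x)$. Hence $t\le1/\delta$.

The off-diagonal blocks of $H$ are $O(\rho)$. Integrating $\dot z=-Hz$ by blocks, we find $e^{-tH}g=(O(\eta),\,e^{-tA}Ay+O(\rho\eta))$ on $[0,1/\delta]$. Together with (4.2), this shows that $d(t)=(\xi(t),y(t))$ satisfies

$$\dot\xi=v+O(\eta),\quad \ddot\xi=O(\eta),\quad\dot y=-e^{-tA}Ay-A^{-1}(\partial_vA)y+O(\rho\eta),\quad\ddot y=O(\rho), \tag{4.7}$$

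where $A$ and $y$ on the right are taken at the starting point. Since $\|\partial_vA\|=o(\varepsilon^2)$, we have $y(t)=e^{-tA}y+o(\varepsilon^2t\rho)$.

The argument $\tilde\psi(s)$ of $e^{-sA}y$ solves $\tilde\psi'=\varepsilon(1+o(1))\sin(\omega-2\tilde\psi)$, and (4.4) follows. By (4.7), the pair $(\omega,\zeta_3)$ changes by $\varepsilon^2t(w+o(1))$. This gives (4.5). ■

Put $\chi=(R\rho^4)^{1/3}$ and $\nu=|h|+\chi$.

**Lemma 4.3.** *The following hold for steps from $\Omega$.*

*(i) For every step, $t^2\ge cR\nu$ and $R\nu^+\le Ct^2$.*

*(ii) For types 1 and 2, $t^2\le CR\nu$ and $|h^+|\le(1-c)|h|+C\chi$. If the next point is in $\Omega$ and has the same type, then $\nu^+\le(1-c)\nu$.*

*(iii) For type 3, $(h^+)^2\le\min\{2\rho^2,Ct\rho^2\}$.*

*In particular, the conditions on $\rho$ and $h$ that define $\Omega$ are preserved.*

**Proof:** Let $q=\frac12\langle h''v,v\rangle$. It equals $(1+o(1))/(2R)$ in type 1 and $-(1+o(1))/(2R)$ in type 2, and $|q|\le2/R$ in type 3. In all cases $hq=-|hq|+O(\rho^2)$. By (4.7), for $t\le1/\delta$,

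$$h(\xi(t))=h+h_1t+qt^2+O(\eta t^2+t^3),\qquad h_1=O(\eta). \tag{4.8}$$

The remainder is also $o(t^2/R)$, because $Rh''$ changes by $o(1)$ along the trajectory.

The term $\frac12\langle Ay,y\rangle$ has second derivative $O(\rho^2)$ along the trajectory. Squaring (4.8), we obtain

$$\varphi(t)=\varphi(0)-\Gamma t-|hq|t^2+\tfrac12q^2t^4+O(\rho^2t^2+|h|t^3+t^5).$$

In particular $\varphi''(0)=-2|hq|+O(\rho^2)$. For $t=O(\sqrt\rho)$ it follows that

$$\Phi(t)=\tfrac12q^2t^4-(1-\delta)(\Gamma t+|hq|t^2)+o\big(\rho^2t+|h|t^2/R+t^4/R^2\big). \tag{4.9}$$

Now let $t$ be the stepsize.

A) *Types 1 and 2.* Since $f$ decreases, $h^+=O(\rho)$. By (4.8), $|h^+|\ge t^2/(4R)-O(\rho)$. Thus $t=O(\sqrt\rho)$, and (4.9) applies to both $t$ and $t/\beta$.

Put $j=|q|t^2$. From $\Phi(t/\beta)>0$ we get $j^2\ge c(\rho^2t+|h|j)$, and so $j\ge c\nu$. From $\Phi(t)\le0$ and (4.6) we then get

$$j\le(2-2\delta+o(1))\Big(|h|+\frac{\Gamma}{\sqrt{|q|j}}\Big)\le(2-\delta)|h|+C\chi.$$

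By (4.8), $h^+=h+j\,\mathrm{sign}(q)+o(\nu)$, while $h=-|h|\,\mathrm{sign}(q)+o(\nu)$. Since $\chi^+\le\chi$, these relations give (i) and the first two assertions of (ii). If the type is repeated, then $|h^+|=|h|-j+o(\nu)$, which gives the third.

B) *Type 3.* Here $\nu=(1+o(1))\chi$. If $t>\sqrt\rho$, then $t^2\ge R\nu$. Otherwise (4.9) and $\Phi(t/\beta)>0$ give $t^3\ge cR^2\rho^2$, so again $t^2\ge cR\nu$. By (4.8), $|h^+|\le Ct^2/R$, and (i) follows.

Since $f$ decreases, $(h^+)^2\le2f(x)\le2\rho^2$. The term $\langle Ay,y\rangle$ changes by at most $Ct\rho^2$, so also $(h^+)^2\le h^2+Ct\rho^2$. Here $h^2=O(\rho^4)=o(t\rho^2)$, which proves (iii).

Finally, $0<\rho^+\le\rho$ by (4.4). The bound $|h^+|\le2e^{2/\delta}\rho^+$ follows in case A from (ii), since $\chi=o(\rho)$ and $\rho^+=(1-o(1))\rho$. In case B it follows from (iii), since $\rho^+\ge e^{-2/\delta}\rho$. ■

**Lemma 4.4.** *Consider finitely many consecutive steps, all starting in $\Omega$. Let $T$ be the sum of their stepsizes, $T_i$ the part due to type $i$, and $T_*$ the part due to unsettled points. There is $c_1\in\,]0,1]$, depending only on $\delta,\beta$, such that*

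$$T_1+T_3\ge c_1T-o(1),\qquad T_2+T_3\ge c_1T-o(1),\qquad T_*\le o(1)(1+T).$$

**Proof:** Take a maximal run of steps of type 1. By Lemma 4.3(ii), its stepsizes sum to at most $C\sqrt{R\nu}$, evaluated at its first point. This is $o(1)$. By Lemma 4.3(i), it is also at most a constant $C$ times the preceding stepsize, if there is one. Hence $T_1\le C(T_2+T_3)+o(1)$. The same argument applies to type 2, and the first two inequalities follow.

An unsettled point has type 1 or 2. Since $\chi=o(\rho^{7/6})$, Lemma 4.3(ii) shows that $|h|$ decreases geometrically along a run of unsettled points. The stepsizes of the run therefore sum to $O(\sqrt\rho)$.

The same estimate shows that a settled point of type 1 or 2 is followed by a settled point. So a maximal unsettled run either begins the sequence considered or follows a step of type 3. By Lemma 4.3(iii), that step has $t\ge c(h^+)^2/\rho^2\ge c\rho^{1/3}$. Since $O(\sqrt\rho)=o(\rho^{1/3})$, the last inequality follows. ■

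**Proof of Theorem 4.1:** Put $K=32/c_1^2$, $\Lambda_0=c_1^2/64$, $\Lambda=X^2-KY^2$, and

$$D=\{(X,Y):\ 0<X\le1,\ \Lambda\ge\Lambda_0\}.$$

Take $\varepsilon$ small, and then $\rho_0$ small. Let $x_0\in\Omega$ have $(X,Y)\in D$. The set of such points has nonempty interior.

Divide the iterations into consecutive blocks, closing each block as soon as its stepsizes have sum $T\ge1$. Then $T\le1+1/\delta$. During a block that starts in $D$, whether complete or not, $(X,Y)$ moves by at most $C\varepsilon$. The iterates thus stay in $\Omega$, which is disjoint from $M$. We claim that a complete block also ends in $D$.

Since $\nabla\Lambda=2N$, formula (4.5) and Lemmas 4.1 and 4.4 show that the increase of $\Lambda$ over the block is

$$2\varepsilon\Big(\sum_k t_k\langle N,w_k\rangle-2X^2T+o(1)\Big)\ \ge\ 2\varepsilon T\big(c_1\max\{X,K|Y|\}-2X^2-o(1)\big), \tag{4.10}$$

with $X,Y,N$ evaluated at its start.

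Suppose first that $\Lambda\le2\Lambda_0$ there. If $X^2\le4\Lambda_0$, then $2X^2\le c_1X/2$. If $X^2>4\Lambda_0$, then $KY^2\ge X^2/2$, so $c_1K|Y|\ge4X$. In both cases the last bracket of (4.10) is at least $c_1\sqrt{\Lambda_0}/2-o(1)>0$, and $\Lambda$ increases. If instead $\Lambda>2\Lambda_0$, its change is too small to bring it below $\Lambda_0$.

The coordinate $X\ge\sqrt{\Lambda_0}$ cannot change sign within a block. By (4.5) it decreases over a block that starts with $X\ge0.9$, because $\|w\|\le\sqrt2+o(1)$. This proves the claim.

Thus all iterates lie in $\Omega$ and satisfy $X_k\ge\sqrt{\Lambda_0}/2$. If $\sum t_k$ were finite, (4.4) would keep $\rho_k$ away from zero. Lemma 4.3(i) would then keep $t_k$ away from zero, a contradiction. So $\sum t_k=\infty$.

Now (4.4) gives $\rho_k\to0$, whence $f(x_k)\to0$. It also gives $\psi_k\to\infty$, whence $\omega_k=2\psi_k+\varepsilon X_k\to\infty$. The increments of $\omega_k$ are at most $C\varepsilon^2$, and $\xi_k$ stays at distance at least $R/2$ from the $\xi_3$-axis. The sequence therefore winds around this axis infinitely often and does not converge. ■

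## 5.- The negative curvature strategy.

Part (b) of Theorem 3.1 excludes an example of the preceding kind for (2.5) with $\gamma=1/2$. Divergence appears at the next possible exponent.

**Theorem 5.1.** *Let $\delta,\beta\in\,]0,1[$ and $\alpha>0$. Let $m\ge3$ be an integer, and let $1/2\le\gamma\le(m-2)/(m-1)$. There are a polynomial $f$ on $R^5$, a circle $S\subset M$ whose points have exponent $1-1/m$, and a nonempty open set of starting points with the following properties. The level set $\{f\le f(x_0)\}$ is compact, and the sequence defined by (2.4), (2.5) and $\alpha_k=\alpha$ has exactly $S$ as its set of adherent points. If $m$ is even, $S$ is the set of global minima of $f$.*

**Proof:** Define

$$\sigma_0=\beta^2(1-\delta),\qquad q=\max\{1-\sigma_0,1-\delta\},\qquad w_0=\sqrt{\sigma_0/3},$$

$$w_-=\frac{(1-\beta)w_0}{2},\qquad w_+=\frac{5}{(1-q)w_-},\qquad L=\frac{\beta}{\alpha^2},\qquad\mu=\frac{Lw_-^2}{6}.$$

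Write $x=(a,b,z)$, with $a=a_1+ia_2$ and $b=b_1+ib_2$ complex and $z$ real. For large $R$, put

$$P=\frac{|a|^2-R^2}{2R},\quad Q=\frac{\mathrm{Im}(b\bar a)}{R},\quad U=\frac{P+Q}{\sqrt2},\quad V=\frac{P-Q}{\sqrt2},\quad W=\frac{\mathrm{Re}(b\bar a)-z^{m-2}}{R},$$

$$f=\frac L2U^2+\frac\mu2(V^2+W^2)+p(z),\qquad p(z)=z^m+z^{2m}. \tag{5.1}$$

Let $S=\{|a|=R,\ b=0,\ z=0\}$. The functions $U,V,W,z,\arg a$ are local coordinates where $a\ne0$. It follows that $S\subset M$ and that its points have exponent $1-1/m$. For even $m$, we have $f\ge0$ with equality exactly on $S$. On $\{f\le1\}$, the quantities $U,V,W,z$ are bounded independently of $R$. For large $R$ this gives $R/2\le|a|\le2R$, so that set is compact.

Put $G=p'(z)$, $w=LU/G$ and $v=(v_1,v_2)=\mu(V,W)/G$. We shall prove that the region

$$0<z\le z_0,\qquad w_-\le|w|\le w_+,\qquad\|v\|\le w_-/2 \tag{5.2}$$

is invariant when $R$ is large and then $z_0$ is small. Its interior will be the set of starting points.

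Below, $\eta=1/R+z$, and constants in $O(\cdot)$ do not depend on $R$ or $z_0$. The function $f$ is invariant under simultaneous rotation of $a$ and $b$, so we may analyze a step assuming $a>0$. Then $a=R+O(G)$, $b=O(z)$ and $G=O(z^2)$.

A) *The direction of negative curvature.* Let $J$ be the jacobian of $(U,V,W,z)$. Then $JJ^T=I+O(\eta)$, and $\ker J$ is spanned by $(ia,ib,0)$. Moreover

$$g=GJ^T(w,v,1),\qquad H=J^TDJ+E,\qquad D=\mathrm{diag}(L,\mu,\mu,p''),$$

$$E=\frac{G(w+v_1)}{\sqrt2}P''+\frac{G(w-v_1)}{\sqrt2}Q''+Gv_2W''=O(G/R).$$

Since $p''=(m-1)(G/z)(1+O(z))$, four eigenvalues of $H$ are at least a positive constant times $G/z$. The remaining one, $\lambda$, is $O(G/R)$.

Its unit eigenvector $u$ satisfies $DJu=O(G/R)$. So the first three components of $Ju$ are $O(G)$, and the last one is $u_z=O(z)$. We orient $u$ so that $u=(i,0,0)+O(z)$. Then

$$\lambda=\langle DJu,Ju\rangle+\langle Eu,u\rangle=G\Big(\frac{w+v_1}{\sqrt2R}+O(z)\Big). \tag{5.3}$$

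The $b_1$-row and the $z$-row of $Hu=\lambda u$ give, respectively,

$$\mu(Ju)_W=G\Big(\frac{w-v_1}{\sqrt2R}+O(z)\Big),\qquad(p''+O(G))u_z=\frac{(m-2)z^{m-3}}{R}\,\mu(Ju)_W.$$

Hence

$$u_z=\frac{m-2}{m-1}\,\frac{z^{m-2}}{R}\Big(\frac{w-v_1}{\sqrt2R}+O(z)\Big),\qquad\langle g,u\rangle=G\big(u_z+O(z^{m-1})\big). \tag{5.4}$$

By (5.2), both $\lambda$ and $\langle g,u\rangle$ have the sign of $w$ when $z_0$ is small in terms of $R$. Thus $r=0$ if $w>0$. If $w<0$, the sign rule forces $r=+|\lambda|^\gamma u$.

B) *The stepsize.* Let $\tau=t^2$ range over a fixed bounded interval. We have $\|r\|=O(\sqrt{G/R})$ and $z^{m-2}=O(\sqrt G)$. Therefore $Jr=O(\eta G)$ by (5.4). The second derivatives of $U,V,W$ are $O(1/R)$. Along the curve, the change of $(U,V,W,z)$ is thus

$$-\tau G(w,v,1)+O(\eta G). \tag{5.5}$$

Also $\varphi'(0)=O(\eta G^2)$ and $\varphi''(0)=-2G^2(1+w^2+\|v\|^2+O(\eta))$. Substitution in (5.1) and (2.1) yields

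$$\frac{\Phi(t)}{G^2}=\tfrac12(Lw^2+\mu\|v\|^2)\,\tau(\tau-\tau_*)+O(\eta),\qquad\tau_*=\frac{2(1-\delta)(1+w^2+\|v\|^2)}{Lw^2+\mu\|v\|^2}.$$

On (5.2), $\tau_*$ ranges over a compact subset of $]0,\infty[$. We can therefore fix two points $t'<\alpha<t''$ of the grid $\{\alpha\beta^j:j\in Z\}$ such that, for small $\eta$, the first is acceptable and the second is not. The search stays between them. By (2.2), the square of the stepsize satisfies

$$\beta^2\tau_*-O(\eta)\le\tau\le\tau_*+O(\eta).$$

Put $\sigma=L\tau$, which is an odd power of $\beta$. Since $\mu\le L$ and $\|v\|\le\min\{1,|w|/2\}$, we obtain for small $\eta$

$$\sigma_0(1+w^{-2})\le\sigma\le(2-\delta)(1+2w^{-2}),\qquad|1-\sigma|\ge1-\beta. \tag{5.6}$$

C) *Invariance.* We follow the ratios of the components of the gradient, as in Akaike's study [2] of steepest descent. From (5.5),

$$w^+=(1-\sigma)w+O(\eta),\qquad v^+=(1-\mu\tau)v+O(\eta),\qquad z^+=z-(\tau+O(\eta))G. \tag{5.7}$$

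If $|w|\le w_0$, then $\sigma\ge3$. If $|w|\ge w_0$, the last inequality of (5.6) applies. In both cases $|1-\sigma||w|\ge2w_-$. In the other direction,

$$|1-\sigma||w|\le q|w|+4/|w|\le w_+-1/w_-.$$

Also $\sigma_0w_-^2/6\le\mu\tau\le1$. For small $\eta$, these bounds and (5.7) show that (5.2) is invariant.

D) *Rotation.* If $w$ and $w^+$ are both positive, then $\sigma<1$ and $w^+\le(1-\sigma_0/2)w$. As $w_-\le|w|\le w_+$, the indices with $w_k<0$ have bounded gaps.

By (5.7), $z_k-z_{k+1}\asymp z_k^{m-1}$. Hence $G_k\asymp k^{-(m-1)/(m-2)}$ as $k\to\infty$. Our assumption on $\gamma$ now gives

$$\sum_kG_k<\infty,\qquad\sum_{w_k<0}G_k^\gamma=\infty.$$

When $w_k>0$, the increment of $\arg a$ is $O(G_k)$. When $w_k<0$, it is

$$\frac{t_k|\lambda|^\gamma}{R}(1+O(z_k))+O(G_k),$$

and $|\lambda|\asymp G_k/R$ by (5.3). Thus $\arg a$ tends to infinity with increments tending to zero. Since $U,V,W,z$ tend to zero, the set of adherent points is $S$. ■

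For $\gamma=1/2$, the case $m=3$ shows that the bound 2/3 in Theorem 3.1(b) is sharp, and $m=4$ gives divergence around a circle of global minima. Large even $m$ gives the latter for every $\gamma\in[1/2,1[$. We have not settled the case $\gamma\ge1$, nor the case of modified Newton directions $s_k$ at exponents of 2/3 or more.

The example of Section 4 satisfies (3.1) and (3.2) with $(p,\theta)=(2,1/2)$. The present one, for $m=3$, satisfies them with $(p,\theta)=(3/2,2/3)$. Both lie exactly on the boundary $p\theta=1$ of Lemma 3.2.
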